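\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CM}{\mathcal{C}_M}
\newcommand{\BR}{\mathcal{B}_R}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\musm}{\mu^{\mathrm{sm}}}
\newcommand{\muG}{\mu^{\mathrm{sm}}_{\mathcal{G}}}
\newcommand{\uG}{u^{\mathcal{G}}}
\newcommand{\umean}{\overline{u}^{\mathrm{sm}}}
\newcommand{\eps}{\varepsilon}

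\begin{document}

\begin{center}
{\Large\textbf{How Many Digits Do Three Adjacent Sensors Need?\\[1mm]
A Sharp Noise Threshold for the Lorenz 96' Model\\[1mm] on Bounded Time Windows}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how small the observation noise must be for the state of a large lattice system to be recovered from a few of its coordinates. Paulin, Jasra, Crisan and Beskos recovered a 60 dimensional Lorenz 96' state from three adjacent coordinates, using noise of size $10^{-120}$. We determine the number of digits that this problem requires, to leading order in the dimension $d$. Take forcing $8$, a fixed time window containing at least $d^3$ observation steps of length $h$, Gaussian noise of variance $\sigma_Z^2$, and an initial state drawn from the uniform prior on the ball of radius $8\sqrt d$. If $\sigma_Z\sqrt h=d^{-\alpha d}$, then the Bayes mean square error per coordinate tends to $64(1-3\alpha)_+$. The total variation distance between the smoother and its Gaussian approximation tends to $1$ for $\alpha<1/3$ and to $0$ for $\alpha>1/3$. In the second case the state can be recovered with polynomially many arithmetic operations. These results follow from non-asymptotic bounds for a class of energy conserving quadratic systems on a ring, observed in blocks, with bounded and non-degenerate initial states.
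\end{abstract}

\section{Introduction}

The task of data assimilation is to infer the state of a large dynamical system from noisy measurements of a part of it; see \cite{LSZ} for an introduction. When the dynamics are deterministic, the only unknown is the initial condition, and its conditional law given the data is called the smoother. Exact measurements of very few coordinates often determine the initial condition. This paper is about the accuracy that such measurements must have.

We work with systems of the form
\begin{equation}\label{ode}
\frac{du}{dt}=F(u):=-Au-B(u,u)+f,
\end{equation}
where $A$ is linear, $B$ is bilinear, and the coordinates of $u\in\R^d$ are indexed by the sites of the ring $\Z/d\Z$. We fix $K\ge1$ and integers $p_-,p_+\ge1$ with $p:=p_-+p_+<d$, and assume throughout that
\begin{itemize}
\item[(i)] $F_i(v)$ depends only on $v_{i-p_-},\dots,v_{i+p_+}$, and the absolute values of its coefficients sum to at most $K$;
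\item[(ii)] $F_i(v)$ contains neither $v_{i-p_-}^2$ nor $v_{i+p_+}^2$;
\item[(iii)] $\langle B(v,v),v\rangle=0$ for all $v\in\R^d$.
\end{itemize}
The main example is the Lorenz 96' model \cite{Lorenz},
\begin{equation}\label{L96}
\frac{du_i}{dt}=u_{i-1}(u_{i+1}-u_{i-2})-u_i+8,
\end{equation}
for which $p_-=2$, $p_+=1$ and $K=11$. Let $S$ be a set of $d_o$ sites, $0<d_o<d$, and let $H$ be the projection onto these coordinates. The data are
\[
Y_\nu=Hu(t_\nu)+Z_\nu,\qquad t_\nu=\nu h,\quad 0\le\nu\le k,
\]
where the $Z_\nu$ are independent $N(0,\sigma_Z^2I_{d_o})$ vectors. The window $T=kh>0$ is at most a fixed number $T_0$.

Paulin, Jasra, Crisan and Beskos \cite{PJCB} proved, for a fixed observable system, that the smoother becomes Gaussian and the maximum-a-posteriori (MAP) estimator becomes optimal as $\sigma_Z\sqrt h\to0$. Their theory applies to \eqref{L96} with $S=\{1,2,3\}$ in every dimension, because the equations can be solved for the unobserved coordinates one after another (see also \cite{Conc}). Their simulation for $d=60$, however, uses $\sigma_Z\le10^{-120}$ and 360 digit arithmetic, which they attribute to the weak interaction between distant coordinates. This raises two questions. How many digits does the problem itself require? And do the Gaussian approximation and efficient computation require more digits than mere recovery?

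We answer both questions. For \eqref{L96} with three adjacent sensors, a fixed window, enough observation times, and an initial state drawn from the prior of \cite{PJCB}, recovery, efficient recovery and the Gaussian approximation all begin at
\[
\sigma_Z\sqrt h=d^{-(1/3+o(1))d}.
\]
For larger noise we compute the limiting Bayes risk (Theorem \ref{thmL96}). The basic result is a two-sided bound for \eqref{ode}, when $S$ consists of blocks of at least $p$ sites. Let $g$ be the length of the longest unobserved gap, and let $j=\lceil g/p\rceil$. For bounded and non-degenerate initial states, the distance between two observed signals equals, up to a factor $e^{O(j)}$ and a power of $d$, a weighted distance between the initial states whose weights span a factor of about $j^j$ (Theorem \ref{thmstab}). We give an estimator that loses only a further factor $e^{O(j\log\log j)}$ near the threshold (Theorem \ref{thmalg}), and we prove the Gaussian approximation in the same weighted norm (Theorem \ref{thmgauss}). As a second application, for \eqref{L96} with independent uniform initial coordinates, unit noise and polynomially many observation times, the number of sensors needed is of order $d\log\log d/\log d$ (Theorem \ref{thmsensors}).

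Ill-conditioning of this kind is well known for linear time-invariant systems. Seidman \cite{Seidman} found the short time asymptotics of the Gramian in fixed dimension. Sun and Motter \cite{SunMotter} showed that the Gramian of a chain rapidly becomes singular as the chain grows, and Pasqualetti, Zampieri and Bullo \cite{PZB} proved exponential upper bounds on its smallest eigenvalue for networks. The recent work \cite{Baranowski} on minimax reconstruction includes tridiagonal chains observed at an endpoint. For non-linear networks, Guan, Berry and Sauer \cite{GBS,BS} defined noise magnification factors and studied them numerically. The rigorous filter accuracy results for \eqref{L96} in \cite{LSSS} use two thirds of the coordinates, and the Gaussian asymptotics of \cite{KN} concern the Navier--Stokes equations measured throughout the domain. We are not aware of earlier matching bounds for a non-linear system of growing dimension with a bounded number of sensors.

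The impossibility half of our results is a propagation bound in the tradition of \cite{LR,MPPT}; the work lies in the converse. There we use the recursion of \cite{PJCB}, each step of which differentiates one function and divides by another. The divisors may vanish, and for a random initial state the smallest of them has size about $1/d$ at time zero. We therefore run the recursion on shrinking random circles in the complex time plane. Shrinking discs are familiar from Cauchy--Kovalevskaya arguments \cite{Nirenberg}, and the choice of circles rests on the classical minimum modulus principle \cite{Levin}. Combined with the propagation bound, the recursion gives a doubling inequality for the observed signal. This lets us return to real times, as in the theory of Bernstein classes \cite{RY}.

Section \ref{secprelim} fixes notation, and Section \ref{secmain} states the general results. Section \ref{secL96} applies them to the Lorenz 96' model. Section \ref{seclemmas} collects four lemmas, from which the general results are derived in Section \ref{secproofs}. Section \ref{secconc} lists what remains open, and the Appendix contains the proofs of the more standard lemmas.

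\subsection{Preliminaries}\label{secprelim}

The letter $C$ denotes sufficiently large constants that depend only on $p$, $K$ and $T_0$. We write $\|\cdot\|$ for the Euclidean norm, $J$ for the Jacobian, $v(t)=\Psi_t(v)$ for the solution started at $v$, and $\Phi_t=H\Psi_t$. The true initial state is $u$, and $\PP_v$ is the law of the data when the initial state is $v$. For a function $y$ of time we set
\[
\|y\|_k^2:=\frac1{k+1}\sum_{\nu=0}^k\|y(t_\nu)\|^2,\qquad\text{and}\qquad
\eta:=\frac{\sigma_Z}{\sqrt{k+1}}=\frac{\sigma_Z\sqrt h}{\sqrt{T+h}}.
\]
Since the noise is Gaussian, $\dtv(\PP_u,\PP_v)\le\|\Phi(v)-\Phi(u)\|_k/\eta$. For $M\ge3$ let
\[
\CM:=[-M,M]^d,\qquad G:=4KM,\qquad \tau:=\min(T,1),\qquad \rho:=\tau/G.
\]
At complex points with $\|v\|_\infty\le2M$, the absolute row sums of $JF(v)$ are at most $G$. The next lemma, proved in the Appendix, gives bounds that do not depend on $d$.

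\begin{lem}\label{lemapriori}
If $v\in\CM$, then $v(\cdot)$ extends analytically to the disc $|z|\le\rho$, where $\|v(z)\|_\infty\le2M$. Moreover, $\|v(t)\|_\infty\le CM^2$ for $0\le t\le T_0$.
\end{lem}

The \emph{depth} $n_i$ of a site $i$ is the least number of steps from $\{-p_-,\dots,p_+\}$ that lead from $S$ to $i$. Thus
\begin{equation}\label{depthlip}
n_l\le n_i+1\quad\text{whenever $F_i$ depends on $v_l$.}
\end{equation}
A \emph{gap} is a maximal arc $\{a+1,\dots,a+g\}$ of unobserved sites. In a gap,
\[
n_l=\min\big(\lceil(l-a)/p_+\rceil,\ \lceil(a+g+1-l)/p_-\rceil\big),
\]
so $j:=\max_in_i$ equals $\lceil g/p\rceil$ for the longest gap.

Fix an integer $1\le N\le j$, the depth to which we want to recover the state. The \emph{right sweep} of a gap consists of its sites $l$ with $\lceil(l-a)/p_+\rceil=n_l\le N$, in increasing order. These form an arc starting at $a+1$, along which $n_l$ is non-decreasing. Left sweeps are defined symmetrically, and every unobserved site of depth at most $N$ lies in a sweep. We give all arguments for right sweeps only. Finally, we define
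\begin{equation}\label{wnorm}
\lambda:=N/\tau,\qquad |w|_N:=\max_i\lambda^{-\min(n_i,N+1)}|w_i|.
\end{equation}

\section{Main results}\label{secmain}

We begin with the assumptions. Section \ref{secstab} then gives the two-sided bound, Section \ref{secalg} the estimator, and Section \ref{secgauss} the Gaussian approximation.

Let $b_i^\pm(v):=\partial F_i(v)/\partial v_{i\pm p_\pm}$. By (ii), $F_i$ is affine in $v_{i\pm p_\pm}$ with slope $b_i^\pm$. Our error terms are
\begin{equation}\label{Gamma}
\Gamma_0:=N\log M+M^2,\qquad
\Gamma:=\Gamma_0+\max_{U}\sum_{i\in U}\left(\log^+\frac1{|b_i^+(u)|}+\log^+\frac1{|b_i^-(u)|}\right),
\end{equation}
where $U$ ranges over the arcs of at most $pN$ sites that meet $S$.

\begin{ass}\label{assblock}
The set $S$ is a union of arcs with at least $p$ sites each, $u\in\CM$, and $\Gamma<\infty$.
\end{ass}

If $M$ is fixed and the summands in \eqref{Gamma} are bounded on average, then $\Gamma=O(N)$, which is negligible compared with $\log\lambda^N\ge N\log N$. The slopes are allowed to vanish at positive times. The second assumption is used only in Section \ref{secgauss}.

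\begin{ass}\label{assprior}
The prior density $q$ is positive on a compact set $\mathcal K$ and zero elsewhere, where $\{v:\|v-u\|\le1/d\}\subset\mathcal K\subset\CM$. The function $\log q$ is $d$-Lipschitz on $\mathcal K$.
\end{ass}

\subsection{Two-sided stability}\label{secstab}

\begin{theorem}[The geometry of the observation map]\label{thmstab}
Let $u,v\in\CM$ and $w=v-u$.
\begin{itemize}
\item[(a)] For any $S$, we have $\|\Phi(v)-\Phi(u)\|_k\le\sqrt{d_o}\,e^{C\Gamma_0}|w|_N$, and hence
\begin{equation}\label{tvbound}
\dtv(\PP_u,\PP_v)\le\sqrt{d_o}\,e^{C\Gamma_0}|w|_N/\eta.
\end{equation}
\item[(b)] If Assumption \ref{assblock} holds and $k\ge CM\Gamma$, then
\begin{equation}\label{lower}
|w|_N\le\max\Big(e^{C\Gamma}\|\Phi(v)-\Phi(u)\|_k,\ \lambda^{-N-1}\max_{i:\,n_i>N}|w_i|\Big).
\end{equation}
The second term is absent when $N=j$.
\end{itemize}
\end{theorem}

Part (b) is global: $v$ need not be close to $u$, and the slopes at $v$ may vanish. We have $|w|_j\ge\lambda^{-j}\|w\|_\infty$, with equality if $w$ is supported at a deepest site. This gives the following corollary.

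\begin{cor}\label{corthr}
Let $N=j$. If Assumption \ref{assblock} holds and $k\ge CM\Gamma$, then
\[
e^{-C\Gamma}\Big(\frac\tau j\Big)^j\le\inf_{v\in\CM\setminus\{u\}}\frac{\|\Phi(v)-\Phi(u)\|_k}{\|v-u\|_\infty}\le\sqrt{d_o}\,e^{C\Gamma_0}\Big(\frac\tau j\Big)^j.
\]
\end{cor}

\begin{rem}\label{remlecam}
Let $n_i\le N$, and let $v\in\CM$ differ from $u$ only at site $i$, by the amount
\[
\delta=\min\big(1,\ \lambda^{n_i}\eta\, e^{-C\Gamma_0}/(2\sqrt{d_o})\big).
\]
Then \eqref{tvbound} is at most $1/2$. So every estimator of coordinate $i$ errs by at least $\delta/2$, with probability at least $1/4$, under $\PP_u$ or under $\PP_v$.
\end{rem}

\subsection{Estimation at the threshold}\label{secalg}

Algorithm \ref{alg} nearly attains the error $\lambda^{n_i}\eta$ of Remark \ref{remlecam}. Its first step is extrapolation by a least squares polynomial, a method analysed in \cite{DT}. Let
\[
Q:=\max\big(N,\lceil\log_2(1/\eta)\rceil\big),\qquad
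\Gamma^*:=\Gamma+N\log(Q/N),\qquad \eta_\eps:=\eta\sqrt{\log(e/\eps)}.
\]

\begin{algorithm}[H]
\textbf{Input}: $Y_0,\dots,Y_k$, the noise level $\eta$, the parameters $M$ and $N$, and $0<\eps\le1$.\\
\textbf{Step 1}: For each $l\in S$, fit a polynomial $P_l$ of degree less than $Q$ by least squares to the observations of site $l$ at the times in $[0,\rho/2]$.\\
\textbf{Step 2}: Let $r=(\rho/8)(N/Q)^2$. Draw $\theta$ uniformly from $[r/2,r]$ and set $r_n=\theta(1-\frac n{2N})$. For each site $l$ of a right sweep in turn, solve the affine equation
\[
F_{l-p_+}\big(P_{l-p}(z),\dots,P_{l-1}(z),x\big)=P'_{l-p_+}(z)
\]
for $x$ at the $Q$ points with $z^Q=r_{n_l}^Q$, taking $x=0$ if the slope vanishes. Let $P_l$ be the polynomial of degree less than $Q$ with these values. Treat the left sweeps symmetrically and separately.\\
\textbf{Step 3}: Run Step 2 independently $2\lceil4\log(2/\eps)\rceil+1$ times. For each site with $n_l\le N$, return the median $\hat u_l$ of the values $\operatorname{Re}P_l(0)$. For a site in two sweeps, use the right sweep.
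\caption{Smoothing on complex circles}\label{alg}
\end{algorithm}

The algorithm uses $O(d_okQ^2+dQ^2\log(e/\eps))$ operations in exact arithmetic, and it does not use the prior.

\begin{theorem}[Error of the estimator]\label{thmalg}
Suppose that Assumption \ref{assblock} holds, $k\ge CMQ^2$, and $e^{C\Gamma^*}\lambda^N\eta_\eps\le1$. Then for every site with $n_i\le N$,
\[
\PP\left(|\hat u_i-u_i|>e^{C\Gamma^*}\lambda^{n_i}\eta_\eps\,\middle|\,u\right)\le\eps.
\]
\end{theorem}

If $T$ is fixed and $\log(1/\eta)=O(N\log N)$, then $\Gamma^*=\Gamma+O(N\log\log N)$.

\subsection{Gaussian approximation and MAP estimators}\label{secgauss}

Let $\musm$ be the smoother and $\umean$ its mean. Define $\I(v):=\sum_\nu J\Phi_{t_\nu}(v)^\top J\Phi_{t_\nu}(v)$ and the Gauss--Newton step
\[
\mathcal N(v):=v+\I(v)^{-1}\sum_{\nu=0}^kJ\Phi_{t_\nu}(v)^\top\big(Y_\nu-\Phi_{t_\nu}(v)\big).
\]
We set $\uG:=\mathcal N(u)$ and $\muG:=N(\uG,\sigma_Z^2\I(u)^{-1})$. This is the Fisher information version of the Gaussian approximation in \cite{PJCB}, where the precision matrix has an additional noise term. The norm $\|w\|_{\I}:=\sigma_Z^{-1}\|\I(u)^{1/2}w\|$ measures distance in standard deviations of $\muG$.

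\begin{theorem}[Gaussian approximation at the threshold]\label{thmgauss}
Let $N=j$. Suppose that Assumptions \ref{assblock} and \ref{assprior} hold, $k\ge CM\Gamma$, and
\[
\zeta:=(j/\tau)^j\,\eta\le d^{-C}e^{-C\Gamma}.
\]
Then $\I(u)$ is invertible, and with $\PP_u$-probability at least $1-\zeta^{1/10}$,
\[
\dtv(\musm,\muG)\le\zeta^{1/4}\qquad\text{and}\qquad\|\tilde u-\uG\|_{\I}\le\zeta^{1/4}.
\]
The second bound holds simultaneously for $\tilde u=\umean$, for every MAP estimator $\tilde u$, and for every $\tilde u=\mathcal N(v)$ with $|v-u|_j\le\eta\zeta^{-1/10}$.
\end{theorem}

\begin{rem}\label{remonestep}
Run Algorithm \ref{alg} with $N=j$ and with $\eps/d$ in place of $\eps$. If $k\ge CMQ^2$ and $\zeta\le e^{-C\Gamma^*}(\log(ed/\eps))^{-5}$, then by Theorem \ref{thmalg} its output satisfies $|\hat u-u|_j\le\eta\zeta^{-1/10}$ with probability at least $1-\eps$. One Gauss--Newton step therefore suffices, as in the classical one-step method \cite{vdV}.
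\end{rem}

\section{Application to the Lorenz 96' model}\label{secL96}

For \eqref{L96} we have $b_i^\pm(u)=\pm u_{i-1}$. Take first $S=\{1,2,3\}$, so that $j=\lceil(d-3)/3\rceil$. For $N<j$ there are $3N+3$ sites of depth at most $N$: the sensors, $N$ sites to their right, and $2N$ sites to their left. As in \cite{PJCB}, let $\BR$ be the Euclidean ball of radius $R=8\sqrt d$.

\begin{theorem}[The threshold for three sensors]\label{thmL96}
Let $S=\{1,2,3\}$, let $q$ be uniform on $\BR$, and draw $u$ from $q$. Fix $T>0$ and $\alpha>0$, and let $d\to\infty$ with $k\ge d^3$ and $\sigma_Z\sqrt h=d^{-\alpha d}$.
\begin{itemize}
\item[(a)] We have $d^{-1}\E\|\umean-u\|^2\to64(1-3\alpha)_+$.
\item[(b)] In probability, $\dtv(\musm,\muG)$ tends to $1$ if $\alpha<1/3$, and to $0$ if $\alpha>1/3$.
\item[(c)] Let $\alpha>1/3$, and run Algorithm \ref{alg} with $N=j$, $M=1+32\sqrt{\log d}$ and $\eps=d^{-2}$. With probability tending to one, $\|\hat u-u\|\le d^{-(\alpha-1/3-o(1))d}$ and $\|\mathcal N(\hat u)-\uG\|_{\I}=o(1)$.
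\end{itemize}
\end{theorem}

There is also a deterministic statement. Assumption 2.1 of \cite{PJCB} postulates a lower bound $c(u,T)$ for the ratio $h\sum_\nu\|\Phi_{t_\nu}(v)-\Phi_{t_\nu}(u)\|^2/\|v-u\|^2$ over $v\in\BR$. Fix $M$, and suppose that $u\in\CM$ and that the geometric mean of the $|u_i|$ is at least $1/M$. This covers the initial state $u_i=(d+i)/(2d)$ used there. Then $\Gamma=O(d)$. For $T\le1$ and $k/d$ larger than a constant depending on $M$, Corollary \ref{corthr} shows that the infimum of this ratio over $\CM$ is
\[
T\,(T/d)^{2j}\,e^{O(d)}.
\]
The proof of the Gaussian approximation in \cite{PJCB} needs $\sigma_Z\sqrt h$ to be at most of order $c(u,T)^3$. This corresponds to $\alpha\ge2$, or six times the number of digits in Theorem \ref{thmL96}.

\begin{rem}
In the simulation of \cite{PJCB}, $d=60$, $T=10^{-3}$, $k\le40$ and $u\in[\frac12,1]^{60}$. Obtain $v$ by lowering $u_{22}$, which has depth $19$, by $1/2$. Both trajectories stay in $[-1.02,1.02]^{60}$, where the row sums of $JF$ are at most $5.08$. In the Picard series for equation \eqref{diffeq} below, the terms of order less than $19$ vanish on $S$. So each observed value changes by at most
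\[
\frac12\sum_{n\ge19}\frac{(5.08\,T)^n}{n!}<1.1\cdot10^{-61}.
\]
Hence $\dtv(\PP_u,\PP_v)<0.02$ whenever $\sigma_Z\ge10^{-58}$, and no method could have succeeded at that noise level.
\end{rem}

\begin{rem}
The block condition in Assumption \ref{assblock} cannot be dropped. At the equilibrium $u=(8,\dots,8)$, the matrix $L=JF(u)$ has absolute row sums $17$. With $n=\lceil d/d_o\rceil-1$, there is a vector $w\ne0$ such that $HL^lw=0$ for all $0\le l<n$. Then $\|J\Phi_t(u)w\|_\infty\le e^{17T}(17T)^n\|w\|_\infty/n!$. For $d_o\le2$ and large $d$, this violates the lower bound of Corollary \ref{corthr}.
\end{rem}

Instead of fixing the sensors, we can fix a polynomial number of observation times and ask how many sensors are needed.

\begin{theorem}[The number of sensors]\label{thmsensors}
Let $u$ be uniform on $[-8,8]^d$, let $\sigma_Z=1$ and $k=\lceil d^\gamma\rceil$, and fix $T>0$. Put $s_d:=d\log\log d/\log d$.
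\begin{itemize}
\item[(a)] If $d_o=o(s_d)$, then for every fixed $\gamma>0$, all deterministic sets $S$ and all estimators $\tilde u$,
\[
\liminf_{d\to\infty}\PP(\|\tilde u-u\|_\infty\ge1)\ge7/8.
\]
\item[(b)] For every $c>0$ there are $\gamma>0$ and sets $S$ with $d_o\le cs_d$ for which Algorithm \ref{alg} gives $\|\hat u-u\|_\infty\to0$ in probability.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thmL96}}

Each $u_i$ has density proportional to $(1-t^2/R^2)_+^{(d-1)/2}$. This density is at most $Ce^{-t^2/256}$, and $\E u_i^2=R^2/(d+2)\to64$. Let $M=1+32\sqrt{\log d}$. With probability tending to one,
\[
\|u\|_\infty\le M-1,\qquad\sum_i\log^+\frac1{|u_i|}\le d\log\log d,\qquad\|u\|\le R-\frac1d.
\]
These follow from a union bound, Markov's inequality and a comparison of volumes, respectively. If $N=(\beta+o(1))d$ with $0<\beta\le1/3$, then on this event
\begin{equation}\label{sizes}
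Q=O(d\log d),\qquad\Gamma^*=O(d\log\log d),\qquad\lambda^N\eta=d^{(\beta-\alpha+o(1))d}.
\end{equation}
In particular, $k\ge d^3$ meets all our conditions on $k$ for large $d$.

For the upper bound in (a), take $0<\beta<\min(\alpha,1/3)$ and $N=\lfloor\beta d\rfloor$. Use Algorithm \ref{alg} with $\eps=d^{-2}$ at the sites of depth at most $N$, estimate the other coordinates by zero, and project onto $\BR$. By Theorem \ref{thmalg}, the squared error is at most $o(1)+\sum_{n_i>N}u_i^2$ with probability tending to one, and it never exceeds $4R^2$. Its mean is thus at most $(64(1-3\beta)+o(1))d$. The posterior mean does at least as well, and we let $\beta$ increase to $\min(\alpha,1/3)$.

For the lower bound, take $\alpha<\beta<1/3$ and $N=\lfloor\beta d\rfloor$. Obtain $v$ from $u$ by resampling the coordinates of depth greater than $N$ from their conditional prior given the others. Then $v$ also has law $q$, and when $u,v\in\CM$ the bound \eqref{tvbound} is uniformly $o(1)$. Generating the data from $v$ instead of $u$ therefore changes $\E\|\umean-u\|^2$ by $o(R^2)=o(d)$. Given $v$ and the data generated from it, each $u_i$ with $n_i>N$ has mean zero, by symmetry. Hence
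\[
\E\|\umean-u\|^2\ge\sum_{n_i>N}\E u_i^2-o(d)=(64(1-3\beta)-o(1))d,
\]
and we let $\beta$ decrease to $\alpha$.

Now take $N=j$, so that $\zeta=d^{(1/3-\alpha+o(1))d}$. Suppose that $\alpha>1/3$. Theorem \ref{thmgauss} applies to the uniform prior on $\mathcal K=\BR\cap\CM$. The total variation distance between the smoother for that prior and $\musm$ is $\musm(\BR\setminus\CM)$. The expectation of this quantity is $q(\BR\setminus\CM)$, which tends to zero. This proves the second half of (b). Part (c) follows from \eqref{sizes}, Theorems \ref{thmalg} and \ref{thmgauss}, and Remark \ref{remonestep}.

Finally, suppose that $\alpha<1/3$. Letting $v\to u$ in Theorem \ref{thmstab} shows that $\I(u)$ is invertible on the event above, and that at a site $i$ of depth $j$,
\[
\sigma_Z^2\,(\I(u)^{-1})_{ii}\ge\sigma_Z^2/\I(u)_{ii}\ge\zeta^2e^{-C\Gamma_0}.
\]
So coordinate $i$ has standard deviation much larger than $R$ under $\muG$. Thus $\muG(\BR)\to0$, whereas $\musm(\BR)=1$.\qed

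\subsection{Proof of Theorem \ref{thmsensors}}

Take $M=8$. In (a), $j\ge(d/d_o-1)/3$, so $N=\lfloor(\gamma+2)\log d/\log\log d\rfloor$ is less than $j$ for large $d$. We have $\lambda^N=d^{\gamma+2+o(1)}$, $e^{C\Gamma_0}=d^{o(1)}$ and $\eta=d^{-\gamma/2+o(1)}$. By \eqref{tvbound}, resampling a deepest coordinate $u_i$ changes the law of the data by $o(1)$. The new data are independent of $u_i$, so $\PP(|\tilde u_i-u_i|<1)\le1/8+o(1)$.

In (b), use $\lfloor cs_d/3\rfloor$ evenly spaced triples of adjacent sites, with $N=j$ and $\eps=d^{-2}$. Then $j$ is of order $\log d/\log\log d$. Since $\E\exp(\frac12\log^+(1/|u_1|))=9/8$, the sum of $\log^+(1/|u_i|)$ over a given arc of $3j$ sites exceeds $6\log d$ with probability at most $(9/8)^{3j}d^{-3}$. Hence $\Gamma=O(\log d)$ with probability tending to one. For each fixed $\gamma$ we have $Q=O(\log d)$ and $j\log(Q/j)=o(\log d)$. Therefore $e^{C\Gamma^*}\lambda^j\le d^{\gamma_0}$ for large $d$, where $\gamma_0$ does not depend on $\gamma$. Theorem \ref{thmalg} with $\gamma=2\gamma_0+1$ gives the claim.\qed

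\section{Preliminary results}\label{seclemmas}

The first lemma bounds the influence of deep sites on the observations.

\begin{lem}\label{lemprop}
For $u,v\in\CM$, $w=v-u$, $y\in\R^d$ and $0\le t\le T$,
\begin{align}
\max_{|z|\le\rho}\|\Phi_z(v)-\Phi_z(u)\|_\infty&\le e^N|w|_N,\label{prop1}\\
\|J\Phi_t(v)y\|_\infty&\le e^{C\Gamma_0}|y|_N,\label{prop2}\\
\|(J\Phi_t(v)-J\Phi_t(u))y\|_\infty&\le e^{C\Gamma_0}\|w\|_\infty|y|_N.\label{prop3}
\end{align}
\end{lem}

\begin{proof}
For $\omega\ge1$ let $[y]_\omega:=\max_i\omega^{-\min(n_i,N+1)}|y_i|$, so that $\|Hy\|_\infty\le[y]_\omega$. If a matrix $L$ has the band structure of $JF$ and absolute row sums at most $\kappa$, then $[Ly]_\omega\le\kappa\omega[y]_\omega$ by \eqref{depthlip}. Since $F$ is quadratic, $w(z)=v(z)-u(z)$ satisfies
\begin{equation}\label{diffeq}
w'(z)=JF\big((u(z)+v(z))/2\big)\,w(z).
\end{equation}
Gr\"onwall's lemma along rays, with $\omega=\lambda$ and $\kappa=G$, gives \eqref{prop1}, because $G\lambda\rho=N$.

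On $[0,T]$ we may take $\kappa=CM^2$, by Lemma \ref{lemapriori}. The choice $\omega=1$ gives $\|w(t)\|_\infty\le e^{CM^2}\|w\|_\infty$. Now choose $\omega=\max(1,\lambda/M^2)$. Then $\kappa\omega T\le C(M^2+N)$ and $[y]_\omega\le M^{2N+2}|y|_N$. The variational equation gives $[J\Psi_t(v)y]_\omega\le e^{C\Gamma_0}|y|_N$, and so \eqref{prop2}.

The vector $x(t)=(J\Psi_t(v)-J\Psi_t(u))y$ vanishes at $t=0$ and solves
\[
x'=JF(v(t))x+\big(JF(v(t))-JF(u(t))\big)J\Psi_t(u)y.
\]
The matrix in brackets is banded, with absolute row sums at most $2K\|w(t)\|_\infty$. Duhamel's formula in the norm $[\cdot]_\omega$, together with $\omega T\le CN$, gives \eqref{prop3}.
\end{proof}

The second lemma controls the cost of all the divisions along a sweep.

\begin{lem}\label{lemcircles}
Suppose that Assumption \ref{assblock} holds. Let $0<r\le\rho/8$, let $\theta$ be uniform on $[r/2,r]$, and put $r_n=\theta(1-\frac n{2N})$. For the sites $l$ of a right sweep, define
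\[
m_l:=\min_{|z|=r_{n_l}}|b^+_{l-p_+}(u(z))|\le G,\qquad\Pi:=\prod_l\frac{8pG}{m_l}.
\]
Then $\Pi\le e^{C\Gamma}$ with probability at least $3/4$.
\end{lem}

\begin{proof}
Let $\varphi$ be analytic on $|z|\le4$, with $|\varphi|\le1$ and $V:=\log(1/|\varphi(0)|)<\infty$. We claim that
\begin{equation}\label{minmod}
\int_0^1\log\frac1{\min_{|z|=t}|\varphi(z)|}\,dt\le8V.
\end{equation}
By Jensen's formula, $\varphi$ has at most $V/\log2$ zeros $c$ in $|z|<2$, counted with multiplicity. Divide $\varphi$ by the corresponding Blaschke factors $2(z-c)/(4-\bar cz)$. The quotient has no zeros in $|z|<2$, is bounded by $1$ there, and has modulus at least $e^{-V}$ at zero. By Harnack's inequality, its modulus is at least $e^{-3V}$ on $|z|\le1$. On the circle $|z|=t\le1$, each Blaschke factor has modulus at least $\big|t-|c|\big|/3$, and
\[
\int_0^1\log\frac3{\big|t-|c|\big|}\,dt\le1+\log6<3.
\]
As $3+3/\log2<8$, this proves \eqref{minmod}.

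Apply \eqref{minmod} to $\varphi(z)=b^+_{l-p_+}(u(rz))/G$. Each $r_n$ with $n\le N$ has density at most $4/r$ on $[0,r]$, so
\[
\E\log(G/m_l)\le32\log\big(G/|b^+_{l-p_+}(u)|\big).
\]
The indices $l-p_+$ form an arc of at most $pN$ sites that meets $S$. Hence $\E\log\Pi\le C\Gamma$, and Markov's inequality completes the proof.
\end{proof}

The last two lemmas pass from samples at real times to complex discs. They are proved in the Appendix.

\begin{lem}\label{lemsample}
Let $y$ be a scalar function on $[0,T]\cup\{|z|\le\rho\}$ that is analytic on the disc. If $D\ge1$ is an integer and $k\ge CMD$, then
\[
\max_{|z|\le\rho/8}|y(z)|\le C^D\sqrt M\,\|y\|_k+e^{-D}\max_{|z|\le\rho}|y(z)|.
\]
\end{lem}

\begin{lem}\label{lemfit}
Let $u\in\CM$ and $k\ge CMQ^2$, and let $\pi_l$ be the Taylor polynomial of $u_l(z)$ at zero of degree less than $Q$. Then $|u_l-\pi_l|\le4M\eta$ on $|z|\le\rho/2$. For each $l\in S$, with probability at least $1-\eps/(2p)$,
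\[
\max_{|z|\le r}|P_l(z)-\pi_l(z)|\le CMQ^{3/2}e^N\eta_\eps,
\]
where $P_l$ and $r$ are as in Algorithm \ref{alg}.
\end{lem}

\section{Proof of the main results}\label{secproofs}

In the first two proofs we consider a right sweep starting at $a+1$, with radii $r_n$ as in Lemma \ref{lemcircles}, and we put $\Lambda:=4N/r$. By Assumption \ref{assblock}, the sites $a-p+1,\dots,a$ are observed. For every site $l$ of the sweep,
\begin{equation}\label{step}
n_{l-p_+}=n_l-1\qquad\text{and}\qquad r_{n_l-1}-r_{n_l}\ge1/\Lambda.
\end{equation}

\subsection{Two-sided stability}

\begin{proof}[Proof of Theorem \ref{thmstab}]
Part (a) follows by integrating \eqref{prop2} along the segment from $u$ to $v$.

For (b), let $r=\rho/8$, so that $\Lambda=32G\lambda$, and let
\[
W(t):=\max_{|z|\le t}\|\Phi_z(v)-\Phi_z(u)\|_\infty.
\]
Given a sweep, use Lemma \ref{lemcircles} to choose $\theta$ with $\Pi\le e^{C\Gamma}$. For the sites of the sweep and the $p$ observed sites before it, set
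\[
E_l:=\Lambda^{-n_l}\max_{|z|\le r_{n_l}}|w_l(z)|.
\]
At the observed sites, $E_l\le W(r)$. For $l$ in the sweep, put $i=l-p_+$ and $\bar E=\max_{a-p<l'<l}E_{l'}$. Since $F_i$ is affine in its last variable,
\[
b_i^+(u(z))\,w_l(z)=w_i'(z)-\Big[F_i(v(z))-F_i\big(u_{l-p}(z),\dots,u_{l-1}(z),v_l(z)\big)\Big].
\]
On the circle $|z|=r_{n_l}$, Cauchy's estimate and \eqref{step} give $|w_i'|\le\Lambda^{n_l}\bar E$, and the square bracket is at most $G\Lambda^{n_l}\bar E$ in modulus. Hence $|w_l|\le(2G/m_l)\Lambda^{n_l}\bar E$ on this circle. The function $w_l$ is analytic, so the same bound holds inside the circle, even if $b_i^+(u(z))$ has zeros there. Thus $E_l\le(2G/m_l)\bar E$, and by induction $E_l\le\Pi\,W(r)$.

Evaluating at $z=0$ and considering all sweeps, we obtain a constant $C_1$ such that
\begin{equation}\label{sideways}
\max_{l:\,n_l\le N}\lambda^{-n_l}|w_l|\le(32G)^Ne^{C\Gamma}W(r)\le e^{C_1\Gamma}W(r).
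\end{equation}
If the maximum in \eqref{wnorm} is attained at a site of depth greater than $N$, then \eqref{lower} is immediate. Otherwise the left side of \eqref{sideways} equals $|w|_N$, and \eqref{prop1} yields the doubling inequality
\[
W(\rho)\le e^{N+C_1\Gamma}\,W(\rho/8).
\]
Apply Lemma \ref{lemsample} to each observed coordinate of $w$, with $D=\lceil N+C_1\Gamma+1\rceil\le C\Gamma$. This gives
\[
W(r)\le e^{C\Gamma}\|\Phi(v)-\Phi(u)\|_k+e^{-1}W(r).
\]
We absorb the last term into the left side and substitute the result into \eqref{sideways}.
\end{proof}

\subsection{Estimation at the threshold}

\begin{proof}[Proof of Theorem \ref{thmalg}]
We have $M,Q,e^N\le e^{\Gamma^*}$, so the case $i\in S$ is contained in Lemma \ref{lemfit}. Otherwise, fix the sweep used for $i$. With probability at least $1-\eps/2$, the bound of Lemma \ref{lemfit} holds at the $p$ observed sites before the sweep. We condition on such data and consider one run of Step 2 in which $\Pi\le e^{C\Gamma}$.

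For a polynomial $P=\sum_{n<Q}c_nz^n$, let $\|P\|_{(t)}^2:=\sum_n|c_n|^2t^{2n}$. This is increasing in $t$, and by Parseval's identity it is the mean of $|P|^2$ over the $Q$ points with $z^Q=t^Q$. For $t'<t$ we have $\|P'\|_{(t')}\le\|P\|_{(t)}/(t-t')$, since $n(t')^{n-1}(t-t')\le t^n$. Set
\[
E_l:=\Lambda^{-n_l}\big(\|P_l-\pi_l\|_{(r_{n_l})}+4M\eta\big),
\]
and let $E_*$ be the maximum of $E_l$ over the $p$ observed sites. Then $4M\eta\le E_*\le e^{C\Gamma^*}\eta_\eps$. Also $\Lambda=32G(Q/N)^2\lambda$, so $\Lambda^n\le e^{C\Gamma^*}\lambda^n$ for $n\le N$. If the constant in the hypothesis is large enough, it follows that
\begin{equation}\label{small}
\sqrt Q\,\Lambda^N\Pi^2E_*\le1.
\end{equation}

We show by induction along the sweep that
\begin{equation}\label{ind}
E_l\le\frac{8pG}{m_l}\,\bar E,\qquad\text{where }\bar E:=\max_{a-p<l'<l}E_{l'}.
\end{equation}
The induction hypothesis gives $\bar E\le\Pi E_*$. Consider the $Q$ points used for site $l$, and put $i'=l-p_+$. For $l-p\le l'<l$, the root mean square of $P_{l'}-u_{l'}$ over these points is at most $\Lambda^{n_l}\bar E$. By \eqref{small}, at each of the points,
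\[
|P_{l'}-u_{l'}|\le\sqrt Q\,\Lambda^N\Pi E_*\le\frac1\Pi\le\frac{m_l}{8pG}<1.
\]
The slope $b_{i'}^+$ is $K$-Lipschitz for $\|\cdot\|_\infty$. Its value $\hat b$ at $(P_{l-p},\dots,P_{l-1})$ therefore satisfies $|\hat b|\ge m_l/2$. Subtracting the true equation from the one solved in Step 2, we find that at each point
\[
\hat b\,(P_l-u_l)=(P_{i'}-u_{i'})'-\Big[F_{i'}(P_{l-p},\dots,P_{l-1},u_l)-F_{i'}(u)\Big].
\]
By Cauchy's estimate, $|(\pi_{i'}-u_{i'})'|\le4M\eta\Lambda$ on $|z|\le r$. With \eqref{step} and the derivative bound for polynomials, this shows that the first term on the right has root mean square at most $\Lambda^{n_l}\bar E$. The square bracket is at most $2G\sum_{l'=l-p}^{l-1}|P_{l'}-u_{l'}|$ in modulus, so its root mean square is at most $2pG\Lambda^{n_l}\bar E$. Hence $P_l-u_l$ has root mean square at most $(6pG/m_l)\Lambda^{n_l}\bar E$, and
\[
E_l\le\frac{6pG}{m_l}\bar E+8M\eta\le\frac{8pG}{m_l}\bar E.
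\]
This proves \eqref{ind}. Since $\pi_i(0)=u_i$, we conclude that
\[
|P_i(0)-u_i|\le\Lambda^{n_i}\Pi E_*\le e^{C\Gamma^*}\lambda^{n_i}\eta_\eps.
\]
By Lemma \ref{lemcircles}, the runs of Step 2 satisfy $\Pi\le e^{C\Gamma}$ independently, each with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability at most $\eps/2$. The median then obeys the same bound.
\end{proof}

\subsection{Gaussian approximation and MAP estimators}

The bounds \eqref{lower} and \eqref{prop3} involve the same weighted norm. They combine into an estimate of the same type as the tangential cone condition of \cite{HNS}, and the large factor $\lambda^j$ is paid only once.

\begin{proof}[Proof of Theorem \ref{thmgauss}]
\emph{Change of variables.} By Theorem \ref{thmstab}, $\|\Phi(v)-\Phi(u)\|_k$ and $|v-u|_j$ agree within a factor $\sqrt d\,e^{C\Gamma}$. Since $u$ is an interior point of $\CM$, the same is true of $\|J\Phi(u)w\|_k$ and $|w|_j$ for all $w$. In particular, $\I(u)$ is invertible. For $v\in\CM$, set
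\[
x:=\sigma_Z^{-1}\I(u)^{1/2}(v-u),\qquad
\varphi(x):=\sigma_Z^{-1}\big(\Phi_{t_\nu}(v)-\Phi_{t_\nu}(u)\big)_{\nu=0}^k,\qquad
\xi:=\sigma_Z^{-1}(Z_\nu)_{\nu=0}^k.
\]
Then $\|x\|=\|J\Phi(u)(v-u)\|_k/\eta$ and $\|\varphi(x)\|=\|\Phi(v)-\Phi(u)\|_k/\eta$. The matrix $O:=J\varphi(0)$ has orthonormal columns, so $\xi_0:=O^\top\xi$ is standard normal in $\R^d$. Using \eqref{prop2}, \eqref{prop3} and $\|w\|_\infty\le\lambda^j|w|_j$, we obtain $\Theta=d^Ce^{C\Gamma}\ge\max(d,100)$ such that
\begin{equation}\label{geom}
\begin{gathered}
\|\varphi(x)\|\ge\|x\|/\Theta,\qquad\|J\varphi(x)\|\le\Theta,\qquad\|J\varphi(x)-J\varphi(x')\|\le\Theta\zeta\|x-x'\|,\\
\|v-u\|\le\Theta\zeta\|x\|,\qquad\|x\|\le\Theta|v-u|_j/\eta
\end{gathered}
\end{equation}
on the convex domain of $\varphi$. By taking the constant in the hypothesis large, we may assume that $\zeta\le\Theta^{-400}$. Put $s:=\zeta^{-1/8}$ and $\Delta:=\Theta\zeta s^3$. As $\Theta\zeta s\le1/d$, the ball $\|x\|\le s$ corresponds to a subset of $\mathcal K$.

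\emph{A good event.} The Sudakov--Fernique inequality \cite{Vershynin} has the following consequence. If $\psi$ is $L$-Lipschitz on a subset of the ball of radius $t$ in $\R^n$, then $\E\sup\langle\psi,\xi\rangle\le Lt\sqrt n$. Consider the three events
\begin{align}
&\|\xi_0\|\le s/2,\label{ev1}\\
&\langle\varphi(x),\xi\rangle\le\|x\|^2/(4\Theta^2)\quad\text{for all }\|x\|\ge s,\label{ev2}\\
&\|(J\varphi(x)-O)^\top\xi\|\le\Theta\zeta s^2\quad\text{for all }\|x\|\le s.\label{ev3}
\end{align}
By Markov's inequality, \eqref{ev1} fails with probability at most $2\sqrt d/s$. For \eqref{ev2}, take $\psi=\varphi$ on the ball of radius $2t$. The supremum is non-negative, so the inequality fails on the shell $t\le\|x\|\le2t$ with probability at most $8\Theta^3\sqrt d/t$. Summing over $t=s,2s,4s,\dots$ gives $16\Theta^3\sqrt d/s$. For \eqref{ev3}, take $\psi(x,y)=(J\varphi(x)-O)y/s$ on $\|x\|,\|y\|\le s$. This map is $\sqrt2\,\Theta\zeta$-Lipschitz, so the failure probability is at most $3\sqrt d/s$. The total is at most $21\Theta^4/s\le\zeta^{1/10}$. From now on we assume \eqref{ev1}--\eqref{ev3}.

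\emph{The densities.} In the variable $x$, the densities of $\musm$ and $\muG$ are proportional to $e^\ell$ and $e^{\ell_0}$, where
\[
\ell(x)=\langle\varphi(x),\xi\rangle-\tfrac12\|\varphi(x)\|^2+\log\frac{q(v)}{q(u)},\qquad
\ell_0(x)=\langle x,\xi_0\rangle-\tfrac12\|x\|^2,
\]
and $\ell=-\infty$ when $v\notin\mathcal K$. The point $\uG$ corresponds to $\xi_0$. For $\|x\|\le s$, \eqref{geom} gives $\|\varphi(x)-Ox\|\le\Theta\zeta s^2$, and integration of \eqref{ev3} gives $|\langle\varphi(x)-Ox,\xi\rangle|\le\Delta$. The prior term is at most $d\Theta\zeta\|x\|$ in modulus throughout $\mathcal K$. Together with \eqref{ev2}, these bounds imply that
\begin{equation}\label{ellbounds}
|\ell(x)-\ell_0(x)|\le4\Delta\quad\text{if }\|x\|\le s,\qquad\qquad
\ell(x)\le-\frac{\|x\|^2}{8\Theta^2}\quad\text{if }\|x\|>s.
\end{equation}
Let $V:=\int e^{\ell_0}=(2\pi)^{d/2}e^{\|\xi_0\|^2/2}$. For $\|x\|>s$, both $e^\ell/V$ and $e^{\ell_0}/V$ are at most $(2\pi)^{-d/2}e^{-\|x\|^2/(8\Theta^2)}$. The integral of this bound against $1+\|x\|$ over $\|x\|>s$ is at most
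\[
e^{-s^2/(16\Theta^2)}(8\Theta^2)^{d/2}\big(1+\Theta\sqrt{8d}\big)\le e^{-s},
\]
because $s\ge\Theta^{50}$ and $\Theta\ge d$. Therefore
\[
V^{-1}\int(1+\|x\|)\,|e^\ell-e^{\ell_0}|\,dx\le8\Delta(1+s)+2e^{-s}\le20\,\Theta\zeta^{1/2}=:\delta.
\]
In particular, $V^{-1}\int e^\ell$ is within $\delta$ of $1$. It follows that $\dtv(\musm,\muG)\le\delta$. Since $\|x-\xi_0\|\le s(1+\|x\|)$, it also follows that $\|\umean-\uG\|_\I\le2s\delta$. Both bounds are less than $\zeta^{1/4}$.

\emph{The MAP estimator.} As $\ell(0)=0$, \eqref{ellbounds} places every maximiser $\hat x$ of $\ell$ in the ball $\|x\|\le s$. From $\ell(\hat x)\ge\ell(\xi_0)$ we get $\frac12\|\hat x-\xi_0\|^2\le8\Delta$. Hence $\|\hat x-\xi_0\|\le4\sqrt\Theta\,\zeta^{5/16}\le\zeta^{1/4}$.

\emph{The Gauss--Newton step.} If $|v-u|_j\le\eta\zeta^{-1/10}$, then $\|v-u\|\le\sqrt d\,\zeta^{9/10}\le1/d$, and $\|x\|\le s$ by \eqref{geom}. Let $L=J\varphi(x)$. Then $\|L^\top L-I_d\|\le3\Theta\zeta s$, so the step is well defined. The point $x^+$ corresponding to $\mathcal N(v)$ satisfies
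\[
L^\top L\,(x^+-\xi_0)=(L-O)^\top\xi+L^\top(Lx-\varphi(x))+(I_d-L^\top L)\xi_0.
\]
Each term on the right has norm at most $4\Theta\zeta s^2$. Hence $\|x^+-\xi_0\|\le24\,\Theta\zeta^{3/4}\le\zeta^{1/4}$.
\end{proof}

\section{Conclusion}\label{secconc}

On a fixed window, and for an initial state drawn from the prior of \cite{PJCB}, three adjacent sensors need about $(d/3)\log_{10}d$ decimal digits of precision to recover the Lorenz 96' state. A given fraction of these digits recovers the same fraction of the state. To leading order, the Gaussian approximation and efficient estimation need no further digits.

Three questions remain open. First, our statements about MAP estimators concern priors supported in a cube. For the prior on $\BR$ we control the smoother and the one-step estimator, but we have not shown that the maximiser over the whole ball is accurate at the threshold. Second, the windows here are bounded, and windows that grow with $d$ may change the exponent. Third, with one or two sensors the stability constant at the equilibrium is at most $d^{-d}e^{O(d)}$ or $d^{-d/2}e^{O(d)}$, respectively. That argument uses constant coefficients, and we do not know whether a single sensor on a typical trajectory is as good as three.

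\appendix
\section{Appendix}
\subsection{Proof of preliminary results}

\begin{proof}[Proof of Lemma \ref{lemapriori}]
At complex points with $\|v\|_\infty\le2M$ we have $\|F(v)\|_\infty\le GM$. Picard iteration therefore gives an analytic solution within distance $M$ of its starting point on $|z|\le1/G$, and $\rho\le1/G$.

For the second claim, let $L\ge1$. Given a site $a$, put
\[
\psi_i=e^{-\operatorname{dist}(i,a)/L},\qquad\mathcal E_a(t)=\sum_i\psi_i\big(1+v_i(t)^2\big).
\]
Then $\mathcal E_a(0)\le6LM^2$ and $\|v(t)\|_\infty^2\le\max_a\mathcal E_a(t)$. The constant and linear parts of $F$ contribute at most $C\mathcal E_a$ to $\mathcal E_a'$.

A cubic monomial occurs in $v_iB(v,v)_i$ only if $i$ is one of its indices and all its indices are within distance $p$ of one another. By (iii), its coefficients in these terms sum to zero. Its coefficient in $\sum_i\psi_iv_iB(v,v)_i$ is therefore at most $C\psi_l/L$ in modulus, where $l$ is any of its indices. Each site occurs in a bounded number of such monomials, so
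\[
\mathcal E_a'\le C_2\big(1+\|v(t)\|_\infty/L\big)\mathcal E_a
\]
for a constant $C_2$. Take $L=12M^2e^{2C_2T_0}$. As long as $t\le T_0$ and the solution has stayed in $[-L,L]^d$, we get $\mathcal E_a(t)\le6LM^2e^{2C_2T_0}=L^2/2$ for all $a$. By continuity, $\|v(t)\|_\infty\le L$ on $[0,T_0]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemsample}]
Let $r=\rho/8$. Since $T/r\le CM$, the hypothesis gives $Dh\le r$, so $n:=\lfloor r/(Dh)\rfloor\ge r/(2Dh)$. The times $t_\nu$ with $0\le\nu<Dn$ lie in $[0,r]$, and they split into $n$ progressions of $D$ points with spacing $nh\ge r/(2D)$. On one of these progressions,
\[
\sum|y(t_\nu)|^2\le\frac{k+1}n\|y\|_k^2\le CDM\|y\|_k^2.
\]
Let $P$ be the polynomial of degree less than $D$ that interpolates $y$ there. For $|z|\le r$, the moduli of the Lagrange basis polynomials sum to at most
\[
\sum_{i=0}^{D-1}\frac{(2r/(nh))^{D-1}}{i!\,(D-1-i)!}\le\frac{(8D)^{D-1}}{(D-1)!}\le(8e)^D.
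\]
Thus $|P(z)|\le C^D\sqrt M\|y\|_k$. Hermite's remainder formula on the circle of radius $\rho=8r$ gives
\[
|y(z)-P(z)|\le\frac87\Big(\frac27\Big)^D\max_{|z'|\le\rho}|y(z')|\le e^{-D}\max_{|z'|\le\rho}|y(z')|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemfit}]
By Cauchy's estimates, $|u_l-\pi_l|\le4M2^{-Q}\le4M\eta$ on $|z|\le\rho/2$.

Put $L=\rho/2$. We use two classical inequalities \cite{BE} for a real polynomial $P$ of degree less than $Q$ with $\max_{[0,L]}|P|=1$. Markov's inequality states that $|P'|\le2Q^2/L$ on $[0,L]$. Bernstein's inequality states that for complex $z$,
\[
|P(z)|\le\exp\Big(Q\operatorname{arccosh}\frac{|z|+|z-L|}L\Big).
\]
For $|z|\le r$ the right side is at most $\exp(2Q\sqrt{r/L})=e^N$.

The hypothesis on $k$ gives $L/h\ge4Q^2$. The number $k_1$ of observation times in $[0,L]$ lies between $L/h$ and $2L/h$. By Markov's inequality, $|P|\ge1/2$ on a subinterval of length $L/(4Q^2)$, which contains at least $L/(8Q^2h)$ of these times. So the root mean square of $P$ over the $k_1$ times is at least $1/(8Q)$. By homogeneity, the maximum over $|z|\le r$ of any real polynomial of degree less than $Q$ is at most $8Qe^N$ times its root mean square.

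On these times, $P_l-\pi_l$ is the orthogonal projection of $u_l-\pi_l$ plus the noise onto a space of dimension $Q$. By Gaussian concentration \cite{Vershynin}, the norm of a standard normal vector in $\R^Q$ exceeds $\sqrt Q+t$ with probability at most $e^{-t^2/2}$. Hence, with probability at least $1-\eps/(2p)$, the root mean square of $P_l-\pi_l$ is at most
\[
4M\eta+\frac{\sigma_Z}{\sqrt{k_1}}\Big(\sqrt Q+\sqrt{2\log(2p/\eps)}\Big)\le CM\sqrt Q\,\eta_\eps,
\]
where we used $(k+1)/k_1\le CM$. Multiplying by $8Qe^N$ proves the lemma.
\end{proof}

\end{document}
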